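\documentclass{ifacconf}

\usepackage{amsmath,amsfonts,amssymb}
\usepackage{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\proj}{proj}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\lmax}{\bar{\lambda}}
\newcommand{\lmin}{\underline{\lambda}}
\newcommand{\Ball}{\mathcal{B}}
\newcommand{\M}{\mathcal{M}}

\begin{document}
\begin{frontmatter}

\title{Self-Identifying Online Optimization\\ at No Worst-Case Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Online gradient descent has a uniform error bound on time-varying problems, but it does not track their solutions exactly. Internal model-based algorithms do, at the risk of larger errors while the model is being learned or after it changes. In this paper, we show that this trade-off can be removed. For smooth strongly convex costs with condition number $\kappa>2+\sqrt5$, we design an algorithm that uses one gradient per step and obeys the optimal worst-case bound of gradient descent, with the same constant, at every step of every problem. If the costs eventually follow an unknown linear or polynomial exosystem, and the solution keeps moving at bounded speed, its error becomes zero in finite time. With an arbitrarily small increase of the constant, a second version tracks all almost periodic solution trajectories, for costs of unknown form. No model order, speed bound or persistent excitation is required. In contrast, linear algorithms with a periodic internal model lose a factor that approaches two, even if they know the period. For the remaining condition numbers our constant is optimal within a factor $7/6$.
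\end{abstract}

\begin{keyword}
online optimization, system identification, internal model principle, online gradient descent, transient performance
\end{keyword}

\end{frontmatter}

\section{Introduction}

In power systems, estimation and control, decisions are often computed from data that change while the computation is running \citep{simonetto}. This leads to the \textit{online optimization} problem of tracking
\begin{equation}\label{eq:problem}
    x_k^*=\argmin_{x\in\R^n}f_k(x),\qquad k\in\N,
\end{equation}
when a single gradient of each cost can be evaluated.

\textit{Unstructured} algorithms assume nothing about how the costs evolve. The standard one is online gradient descent (OGD). If the costs have condition number $\kappa$ and the solution moves by at most $\delta$ per step, the error of OGD never exceeds $\frac{\kappa+1}{2}\delta$, apart from a decaying initial term. This error is reached even when the solution moves along a straight line \citep{madden}.

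\textit{Structured} algorithms can bring the error to zero by embedding a model of the time variation \citep{bastianello,bianchin}. For smooth strongly convex costs and a known linear exosystem, \citet{vanscoy} synthesize linear algorithms of this kind, and name nonlinear and unknown exosystems as extensions. The SIMBO algorithm of \citet{simbo} identifies the model from its own iterates, and is analyzed for quadratic costs with a constant Hessian under persistent excitation. \citet{tripathi} identify linear dynamics from noisy gradients, also under an excitation condition.

None of these structured methods is shown to retain the guarantee of OGD, and the experiments of \citet{simbo} show what can be lost. Switching to an identified model causes transients, and an outdated model can perform worse than no model at all. Those authors suggest that a different design could reduce the transients. We ask how far this can go: \textit{what is the smallest worst-case error of an algorithm that learns to track exactly?}

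One might expect it to exceed that of OGD. To exploit a model, the algorithm must leave the OGD iterate, possibly at a time when the error is already close to the bound. It cannot be sure that the model will hold for one more step. It also does not know $\delta$, and a gradient reveals the error only up to a factor $\kappa$. Nevertheless, for $\kappa>2+\sqrt5\approx4.24$ there is no loss. Our contributions are as follows:
\begin{itemize}
    \item We design a safeguard that accepts arbitrary forecasts of $x_k^*$. It enforces the OGD bound at every step, and it stops intervening when the forecasts agree with the observed gradients (Proposition~\ref{pr:safe}).

    \item We show that identification succeeds under this safeguard. Tracking is exact in finite time for unknown polynomial exosystems (Proposition~\ref{pr:poly}). For any constant above $\frac{\kappa+1}{2}$, it is asymptotically exact for general costs whose minimizers are almost periodic up to a ramp (Proposition~\ref{pr:ap}).

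    \item We prove that the constant is optimal in high dimension, that linear algorithms with a long periodic model need twice as much, and that no such safeguard exists in infinite dimension for $\kappa<2+\sqrt5$ (Proposition~\ref{pr:lower}).
\end{itemize}

Guarantees for learned updates are available for static problems \citep{heaton,martin}, and untrusted forecasts have been studied for cumulative costs \citep{rutten}. Here the guarantee is pointwise in time and the target moves. We borrow several ideas: enclosing the minimizer in balls \citep{bubeck}, spending a budget earned against a baseline \citep{wu}, acting on a model consistent with the data \citep{gold,ho}, using Hilbert's basis theorem to obtain finite determinacy \citep{sontag}, and using a delay as an internal model \citep{hara}.

\section{Problem Formulation}\label{sec:problem}

At step $k$ the algorithm chooses $x_k$ and then observes $g_k=\nabla f_k(x_k)$. Past costs cannot be queried again. The following assumption holds throughout.

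\begin{assumption}[Costs]\label{as:cost}
Each $f_k$ is $\lmin$-strongly convex and $\lmax$-smooth, where $0<\lmin<\lmax$ are known.
\end{assumption}

We set $\kappa=\lmax/\lmin$ and
$$
    \rho=\frac{\kappa-1}{\kappa+1},\qquad \gamma=\sqrt{1-\rho^2},\qquad h=\frac{2}{\lmin+\lmax}.
$$
The tracking error and the drift up to time $k$ are
$$
    e_k=\norm{x_k-x_k^*},\qquad \delta_k=\max_{j<k}\norm{x_{j+1}^*-x_j^*},
$$
with $\delta_0=0$. We call an algorithm \textit{$C$-safe} if, on every problem,
\begin{equation}\label{eq:safe}
    e_k\le\rho^ke_0+C\delta_k\qquad\text{for all }k\in\N.
\end{equation}
Recall the contraction property \citep{nesterov}
\begin{equation}\label{eq:contraction}
    \norm{x_k-hg_k-x_k^*}\le\rho\norm{x_k-x_k^*}.
\end{equation}
It shows that OGD, $x_{k+1}=x_k-hg_k$, is $C$-safe with $C=\frac1{1-\rho}=\frac{\kappa+1}2$.

We want to retain~\eqref{eq:safe} on all problems, and to obtain $e_k\to0$ on structured ones. We consider two kinds of structure.

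A \textit{polynomial family} is a set of cost sequences $\{f_k^w\}_{k\in\N}$ satisfying Assumption~\ref{as:cost}, indexed by $w$ in a nonempty subset $W$ of a Euclidean space, such that $w\mapsto\nabla f^w_k(x)$ agrees on $W$ with a polynomial map for each $k$ and $x$.

\begin{assumption}[Polynomial model]\label{as:poly}
A countable list of polynomial families is given. For some unknown family in the list, parameter $w$ and time $k_0$, we have $f_k=f^w_{k-k_0}$ for all $k\ge k_0$. The drift is bounded.
\end{assumption}

For example, let $f_k$ be a linear combination of known functions, whose coefficients are linear outputs of an exosystem $\theta_{k+1}=F(\theta_k)$ with $F$ polynomial. Then $w$ collects $\theta_0$, the output matrix and the coefficients of $F$. Listing all orders and degrees, we need to know neither. This includes quadratic costs in which both the Hessian and the linear term are driven by the exosystem, which may be chaotic.

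The second kind of structure requires no parametrization of the costs. A sequence $\{p_k\}_{k\in\mathbb Z}$ is \textit{almost periodic} if, for each $\zeta>0$, every sufficiently long interval of integers contains a $Q$ with $\sup_k\norm{p_{k+Q}-p_k}\le\zeta$. Such a sequence is bounded.

\begin{assumption}[Almost periodic model]\label{as:ap}
For some unknown $\xi\in\R^n$ and almost periodic $\{p_k\}$, we have $x_k^*=k\xi+p_k+o(1)$.
\end{assumption}

This holds if $x_k^*$ obeys a linear recurrence and has bounded drift. It also holds if $f_k=f(\cdot,\theta_k)$, where $\nabla_xf$ is continuous and $\theta_k$ is a bounded trajectory of a linear system, or converges to a quasi-periodic motion. In these latter cases $x_k^*$ can have infinitely many harmonics.

Assumptions~\ref{as:poly} and~\ref{as:ap} concern only the tail of the problem, so they allow finitely many changes of model. The bound~\eqref{eq:safe} must hold whether or not they are satisfied.

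\section{Proposed Algorithm}\label{sec:algorithm}

The algorithm has two parts. An identification routine proposes a forecast $a_k$ of $x_k^*$, and a safeguard turns it into the decision $x_k$. Both use the quantities
$$
    y_k=x_k-\frac{h}{\gamma^2}g_k,\quad t_k=\norm{y_k-x_k},\quad \M_k=\Ball(y_k,\rho t_k),
$$
where $\Ball(c,r)$ is the closed ball with center $c$ and radius $r$. For all points $s,z,y$ we have
\begin{equation}\label{eq:identity}
\begin{split}
    &\norm{s-\rho^2z-\gamma^2y}^2-\rho^2\norm{s-z}^2\\
    &\qquad=\gamma^2\big(\norm{s-y}^2-\rho^2\norm{z-y}^2\big).
\end{split}
\end{equation}
Since $\rho^2x_k+\gamma^2y_k=x_k-hg_k$, inequality~\eqref{eq:contraction} says exactly that $x_k^*\in\M_k$. We measure the quality of a forecast by its \textit{residual}
$$
    \eta_k=\dist(a_k,\M_k)\le\norm{a_k-x_k^*}.
$$

\subsection{Safeguard}\label{subsec:safeguard}

Fix a constant $C$ such that
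\begin{equation}\label{eq:C}
    C\ge\frac{\kappa+1}{2},\qquad C>1+\frac1{\gamma^2}=2+\frac{(\kappa-1)^2}{4\kappa},
\end{equation}
and let $\omega=1-\rho-1/C\ge0$. The OGD constant $C=\frac{\kappa+1}2$, which gives $\omega=0$, is allowed precisely when $\kappa>2+\sqrt5$.

The safeguard stores a center $c_k$, a \textit{credit} $\sigma_k$ by which the decision may deviate from it, and a number $R_k$ that will be a lower bound on $C\delta_k$. Initially $c_0=x_0$ and $\sigma_0=R_{-1}=0$. The decision is
\begin{equation}\label{eq:decision}
    x_k=\proj_{\Ball(c_k,\sigma_k)}(a_k).
\end{equation}
We call step $k$ \textit{free} if $x_k=a_k$, and \textit{clipped} otherwise.

After observing $g_k$, let $z_k$ be a point nearest to $c_k$ on the sphere $\{z:\norm{z-y_k}=t_k\}$. With $\psi(r)=\min\{r,\gamma r\}$ and $E=(1+\rho)t_0$, the update is
\begin{subequations}\label{eq:update}
\begin{align}
    c_{k+1}&=\rho^2z_k+\gamma^2y_k,\\
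    \tau_k&=\max\big\{\sigma_k+\psi(\norm{y_k-c_k}-t_k),\nonumber\\
    &\hspace{1.6cm}R_{k-1}-(1+\rho)t_k\big\},\label{eq:tau}\\
    R_k&=\max\big\{R_{k-1},\ \tau_k-\rho^kE,\nonumber\\
    &\hspace{1.6cm}(1-\rho)t_k-\rho^kE\big\},\label{eq:R}\\
    \sigma_{k+1}&=\rho\tau_k+\big(\omega+(\rho/2)^{k+1}\big)R_k.\label{eq:sigma}
\end{align}
\end{subequations}
Since $\norm{y_k-c_k}-t_k\ge-\sigma_k$, all of $\tau_k$, $R_k$ and $\sigma_k$ are nonnegative. While the credit is zero, the algorithm is OGD.

The first entry in~\eqref{eq:tau} awards credit when the decision turns out to be closer to $y_k$ than the center was. The second restores the credit when the gradient is small.

\subsection{System identification routines}\label{subsec:id}

\subsubsection{Routine 1: consistent models}
A \textit{hypothesis} consists of a family from the list in Assumption~\ref{as:poly} and a starting time $k_0$. Fix an enumeration of the hypotheses. At step $k$, take the first one for which $k_0\le k$ and some $w\in W$ satisfies
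\begin{equation}\label{eq:fit}
    \nabla f^w_{j-k_0}(x_j)=g_j,\qquad k_0\le j<k.
\end{equation}
There is always such a hypothesis, because $k_0=k$ is allowed. Choose any such $w$, and let $a_k$ be the minimizer of $f^w_{k-k_0}$.

\subsubsection{Routine 2: adaptive delay}
This routine stores the corrected forecasts $m_k=\proj_{\M_k}(a_k)$. It sets $a_0=x_0$ and, for $k\ge1$,
\begin{equation}\label{eq:delay}
    a_k=m_{k-P}+P\hat\xi_k,\qquad\hat\xi_k=m_{k-1}/k.
\end{equation}
To select the delay $P$, we divide the steps $k\ge1$ into rounds $j=2,3,\dots$, each made of two phases of $j^2$ steps. At the end of a phase in round $j$ we define, for $1\le P\le j$,
\begin{align*}
    U&=4\max_{k\,\in\,\text{last $2j$ steps}}t_k,\\
    D(P)&=\max_{k\,\in\,\text{last $j$ steps}}\norm{m_k-m_{k-P}-P\hat\xi_k}.
\end{align*}
Here $D(P)$ is the observed mismatch of the delay $P$, and $U$ is the uncertainty of this observation.

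Fix a sequence $Q_j\in\{1,\dots,j\}$ in which every positive integer occurs infinitely often. The routine keeps a delay $\bar P$ and a score $S$, both initially $1$. Round $j$ proceeds as follows.
\begin{enumerate}
    \item Run phase 1 with the delay $\bar P$.
    \item If $D(Q_j)\le U+S$, run phase 2 with $P=Q_j$. Otherwise run it with $P=\bar P$.
    \item From phase 2, compute $S'=D(P)+U+1/j$. If $S'\le S/2$, replace $(\bar P,S)$ by $(P,S')$.
\end{enumerate}

\subsection{Algorithm overview}\label{subsec:overview}

At each step the chosen routine supplies $a_k$, the gradient is evaluated at~\eqref{eq:decision}, and both parts are updated. The safeguard costs $O(n)$ operations per step. Routine 2 has the same amortized cost and stores $O(k^{1/3})$ vectors.

Routine 1 is not efficient in general, but it has a convex version for the costs $\frac12x^\top Ax+x^\top b_k$ of \citet{simbo}. Suppose that $b_j+\sum_{i=1}^md_ib_{j-i}=0$ for $j>m$, where only $m$ is known. Then, with $A_i=d_iA$,
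\begin{equation}\label{eq:lmi}
    g_j=Ax_j-\sum_{i=1}^m(d_ig_{j-i}-A_ix_{j-i}).
\end{equation}
Treat $A,A_i,d_i$ as independent unknowns, and impose~\eqref{eq:lmi} for $m<j<k$ together with $\lmin I\preceq A\preceq\lmax I$. From any solution of this LMI, forecast
$$
    a_k=A^{-1}\sum_{i=1}^m(d_ig_{k-i}-A_ix_{k-i}).
$$
If the solution also satisfies~\eqref{eq:lmi} at $j=k$, then $g_k=A(x_k-a_k)$, and so $\eta_k=0$. Otherwise the dimension of the affine set defined by the equations drops. Hence the LMI has to be solved only $O(mn^2)$ times, and all but $O(mn^2)$ residuals vanish.

\section{Convergence Analysis}\label{sec:convergence}

\subsection{Analysis of the safeguard}

The results of this subsection hold in any real Hilbert space.

\begin{proposition}\label{pr:safe}
Let $C$ satisfy~\eqref{eq:C}, and apply \eqref{eq:decision}--\eqref{eq:update} to arbitrary forecasts.
\begin{enumerate}
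    \item[(i)] On every problem, $e_k\le\rho^ke_0+C\delta_k$ for all $k$.
    \item[(ii)] If the drift is bounded and $\eta_k=0$ for all large $k$, then $e_k=O(\rho^k)$. If in addition $x_k^*$ does not converge, then $x_k=x_k^*$ for all large $k$.
    \item[(iii)] If the drift is bounded, $C>\frac{\kappa+1}2$ and $\eta_k\to0$, then $e_k\to0$.
\end{enumerate}
\end{proposition}

A zero residual is much weaker than a correct forecast, because $\M_k$ can be large. The proof shows that clipping a forecast with zero residual multiplies the credit by a fixed factor. Since the credit is bounded, clipping has to stop.

\begin{lemma}\label{lem:geometry}
If $\norm{z-y}=t$ and $s\in\Ball(y,\rho t)$, then
\begin{subequations}
\begin{gather}
    (1-\rho)t\le\norm{s-z}\le(1+\rho)t,\label{eq:ga}\\
    \norm{s-\rho^2z-\gamma^2y}\le\rho\norm{s-z},\label{eq:gb}\\
    \ip{s-z}{y-z}\ge\gamma t\norm{s-z}.\label{eq:gc}
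\end{gather}
\end{subequations}
\end{lemma}
\paragraph*{Proof}
The triangle inequality gives~\eqref{eq:ga}, and~\eqref{eq:identity} gives~\eqref{eq:gb}. Expanding $\norm{s-y}^2\le\rho^2t^2$ around $z$ yields $2\ip{s-z}{y-z}\ge\norm{s-z}^2+\gamma^2t^2\ge2\gamma t\norm{s-z}$. $\hfill\square$

\paragraph*{Proof of Proposition~\ref{pr:safe}(i)}
Let $\bar R_k=C(1-(\rho/2)^k)\delta_k$, which is nondecreasing, and let $B_k=\rho^ke_0+\bar R_k$. We prove by induction that
\begin{equation}\label{eq:invariant}
    \norm{x_k^*-c_k}+\sigma_k\le B_k,\qquad R_{k-1}\le\bar R_k.
\end{equation}
By~\eqref{eq:decision} this gives $e_k\le B_k$, and hence the claim. Both inequalities hold at $k=0$.

Assume that they hold at $k$, and write $Y=\norm{y_k-c_k}$, so that $\norm{z_k-c_k}=|Y-t_k|$. We first show that
\begin{equation}\label{eq:gain}
    \norm{x_k^*-z_k}+\psi(Y-t_k)\le\norm{x_k^*-c_k}.
\end{equation}
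If $Y\le t_k$, this is the triangle inequality. If $t_k=0$, then $x_k^*=z_k=y_k$ and it reads $\gamma Y\le Y$. If $Y>t_k>0$, then $z_k-c_k$ is a positive multiple of $y_k-z_k$. In this case we take the inner product of $x_k^*-c_k$ with the unit vector along $x_k^*-z_k$, and~\eqref{eq:gc} gives~\eqref{eq:gain}.

Applying~\eqref{eq:gain} to the first entry of~\eqref{eq:tau}, and~\eqref{eq:ga} to the second, we get
$$
    \norm{x_k^*-z_k}+\tau_k\le B_k.
$$
By~\eqref{eq:ga} we also have $(1-\rho)t_k\le e_k\le B_k$ and $e_0\le E$. Thus~\eqref{eq:R} gives $R_k\le\bar R_k\le\bar R_{k+1}\le C\delta_{k+1}$. Finally, by~\eqref{eq:gb} and~\eqref{eq:sigma},
\begin{align*}
    &\norm{x_{k+1}^*-c_{k+1}}+\sigma_{k+1}\\
    &\quad\le\delta_{k+1}+\rho B_k+\big(\omega+(\rho/2)^{k+1}\big)C\delta_{k+1}\\
    &\quad\le\rho^{k+1}e_0+C\delta_{k+1}\big(\tfrac1C+\rho+\omega-(\rho/2)^{k+1}\big).
\end{align*}
The last expression equals $B_{k+1}$. $\hfill\square$

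\smallskip

We now set $q=1+\gamma^2$ and $\Lambda=q(\rho+\omega)=q(1-1/C)$. The second condition in~\eqref{eq:C} is equivalent to $\Lambda>1$.

\begin{lemma}\label{lem:progress}
At a free step, $e_k\le(1+\rho)t_k=\kappa\eta_k$ and $\tau_k\ge R_{k-1}-\kappa\eta_k$. At a clipped step,
$$
    \tau_k\ge q\sigma_k-(\kappa+1)\eta_k.
$$
\end{lemma}
\paragraph*{Proof}
We drop the index $k$. At a free step $\eta=(1-\rho)t$, and the claims follow from~\eqref{eq:ga} and~\eqref{eq:tau}.

At a clipped step $x=c+\sigma v$, where $v$ is the unit vector along $a-x$. Let $\zeta=\eta/(1-\rho)$, and move $y$ towards $a$ by $\min\{\zeta,\norm{a-y}\}$. Call the resulting point $y'$, and set $t'=\norm{y'-x}$. Either $y'=a$ or
$$
    \norm{a-y'}\le\rho t+\eta-\zeta=\rho(t-\zeta)\le\rho t'.
$$
In both cases $a\in\Ball(y',\rho t')$, and $t'>0$ because $a\ne x$. By~\eqref{eq:gc}, $\ip{v}{y'-x}\ge\gamma t'$. Therefore
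$$
    \norm{y'-c}\ge\ip{y'-c}{y'-x}/t'\ge t'+\gamma\sigma,
$$
and so $\norm{y-c}-t\ge\gamma\sigma-2\zeta$. Since $\psi$ is increasing and $1$-Lipschitz, $\tau\ge\sigma+\gamma^2\sigma-2\zeta$. It remains to note that $2\zeta=(\kappa+1)\eta$. $\hfill\square$

\smallskip

If the drift is bounded, then $R_k\le C\delta_k$ increases to a finite limit $R$, and~\eqref{eq:R} gives
\begin{equation}\label{eq:ceiling}
    \limsup_{k\to\infty}\tau_k\le R.
\end{equation}

\begin{lemma}\label{lem:lock}
Let the drift be bounded, $R>0$ and $\omega>0$. There are $N\in\N$ and $\bar\eta>0$ such that every sufficiently late step $k$ with $\eta_{k-N},\dots,\eta_k\le\bar\eta$ is free.
\end{lemma}
\paragraph*{Proof}
Let $\Phi(\tau)=q(\rho\tau+\omega R)$. The affine function $\Phi(\tau)-\tau$ equals $q\omega R>0$ at $0$ and $(\Lambda-1)R>0$ at $R$. Let $6\nu$ be the smaller of these two values. Since $\Phi$ is increasing,
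$$
    \Phi(\tau)\ge\min\{\tau,R\}+6\nu\qquad\text{for all }\tau\ge0.
$$
Take $\bar\eta=\nu/(\kappa+1)$ and $N=\lceil R/(4\nu)\rceil$.

For large $i$ we have $\tau_i\le R+\nu$, $R_{i-1}\ge R-\nu$ and $q\sigma_i\ge\Phi(\tau_{i-1})-\nu$. If also $\eta_i\le\bar\eta$, Lemma~\ref{lem:progress} gives
\begin{align*}
    \tau_i&\ge R-2\nu&&\text{if $i$ is free},\\
    \tau_i&\ge\min\{\tau_{i-1},R\}+4\nu&&\text{if $i$ is clipped}.
\end{align*}
In the second case $\tau_i\le R+\nu$ forces $\tau_{i-1}\le R-3\nu$. Hence step $i-1$ is clipped too, provided that $\eta_{i-1}\le\bar\eta$.

If step $k$ were clipped, so would be all of $k-N,\dots,k$, and $\tau$ would grow by at least $4\nu$ at each of them. This gives $\tau_k\ge4\nu(N+1)>R+\nu$, a contradiction. $\hfill\square$

\paragraph*{Proof of Proposition~\ref{pr:safe}(ii)--(iii)}
If $R=0$, then~\eqref{eq:R} gives $t_k=O(\rho^k)$, so $e_k=O(\rho^k)$ whatever the forecasts are. By induction the credit is always zero. Thus $\norm{x_{k+1}-x_k}=\gamma^2t_k$ is summable, and $x_k^*$ converges.

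If $R>0$ and $\omega>0$, all late steps are free by Lemma~\ref{lem:lock}, and both claims follow from $e_k\le\kappa\eta_k$.

It remains to prove (ii) for $R>0$ and $\omega=0$. At a late clipped step, Lemma~\ref{lem:progress} and~\eqref{eq:sigma} give
$$
    \tau_k\ge q\sigma_k>\Lambda\tau_{k-1}\ge0.
$$
If all late steps were clipped, $\tau_k$ would diverge, contrary to~\eqref{eq:ceiling}. So infinitely many steps are free. A late free step $k-1$ followed by a clipped step gives $\tau_k\ge\Lambda R_{k-2}$. Since $\Lambda R>R$, by~\eqref{eq:ceiling} this happens only finitely often. Hence all late steps are free, and $e_k\le\kappa\eta_k=0$. $\hfill\square$

\subsection{Polynomial models}

\begin{proposition}\label{pr:poly}
Let $C$ satisfy~\eqref{eq:C}; in particular, one may take $C=\frac{\kappa+1}2$ if $\kappa>2+\sqrt5$. The algorithm with Routine 1 is $C$-safe. Under Assumption~\ref{as:poly} it achieves $e_k=O(\rho^k)$, and if $x_k^*$ does not converge, then $x_k=x_k^*$ for all large $k$.
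\end{proposition}
\paragraph*{Proof}
By Proposition~\ref{pr:safe}, it suffices to show that $\eta_k=0$ for large $k$. The true hypothesis is available at all late steps, so only finitely many hypotheses are ever selected.

Fix one of them. Along the actual run, the components of the equations~\eqref{eq:fit} generate an ideal of polynomials in $w$, which increases with $k$. By Hilbert's basis theorem these ideals are eventually equal. So for large $k$, every $w$ satisfying~\eqref{eq:fit} also satisfies $\nabla f^w_{k-k_0}(x_k)=g_k$.

It follows that, for large $k$, the forecast $a_k$ minimizes a cost that satisfies Assumption~\ref{as:cost} and has gradient $g_k$ at $x_k$. Applying~\eqref{eq:contraction} to that cost gives $a_k\in\M_k$. $\hfill\square$

\smallskip

The true parameter is not necessarily recovered, which is why no excitation is needed. The same conclusion holds for the convex version in section~\ref{subsec:overview} when the drift is bounded.

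\subsection{Almost periodic models}

\begin{proposition}\label{pr:ap}
Let both inequalities in~\eqref{eq:C} be strict. The algorithm with Routine 2 is $C$-safe, and under Assumption~\ref{as:ap} it achieves
$$
    \lim_{k\to\infty}\norm{x_k-x_k^*}=0.
$$
\end{proposition}
\paragraph*{Proof}
Safety is Proposition~\ref{pr:safe}(i). Under Assumption~\ref{as:ap} the drift is bounded. We have seen that $R=0$ implies $e_k\to0$, so we assume $R>0$ and take $N,\bar\eta$ from Lemma~\ref{lem:lock}. Define
\begin{gather*}
    \alpha_k=\norm{m_k-x_k^*},\qquad\beta_k=\norm{a_k-x_k^*},\\
    \varepsilon(P)=\sup_k\norm{p_k-p_{k-P}}.
\end{gather*}
Below, $o(1)$ denotes a quantity that vanishes as the round index $j$ grows, uniformly over the steps of the round and over $P\le j$.

\smallskip
\textit{Step 1: basic estimates.}
By safety and~\eqref{eq:ga}, $t_k$ is bounded. Since $m_k,x_k^*\in\M_k$, we have $\alpha_k\le2t_k\le K$ for a constant $K$. Hence $\hat\xi_k=\xi+O(1/k)$. Since $k\ge(j-1)^2$ in round $j$,
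\begin{equation}\label{eq:shift}
    x_k^*-x_{k-P}^*-P\hat\xi_k=p_k-p_{k-P}+o(1).
\end{equation}
The projection inequality for the convex set $\M_k$, and~\eqref{eq:delay} with the delay $P$ in use, give
\begin{equation}\label{eq:fejer}
    \alpha_k^2+\eta_k^2\le\beta_k^2,\qquad\beta_k\le\alpha_{k-P}+\varepsilon(P)+o(1).
\end{equation}

Given $\zeta>0$, an integer $k$ and a long enough interval $I$, there is a $Q$ with $k+Q\in I$ and $\sup_i\norm{p_{i+Q}-p_i}\le\zeta$. The required length depends only on $\zeta$. So the maximum of $\norm{p_i-p_{i-P}}$ over $I$ is within $2\zeta$ of $\varepsilon(P)$, for every $P$. Together with~\eqref{eq:shift} and $\alpha_k\le2t_k$, this shows that at the end of each phase
\begin{equation}\label{eq:test}
    |D(P)-\varepsilon(P)|\le U+o(1).
\end{equation}

\smallskip
\textit{Step 2: a good delay gives a small error.}
We claim that for every $\zeta>0$ there are $J\in\N$ and $\varepsilon_0>0$ with the following property. In every sufficiently late phase whose delay satisfies $\varepsilon(P)\le\varepsilon_0$, we have $\beta_k\le\zeta$ after the first $JP$ steps, and $U\le\zeta$ at the end. Note that $J$ and $\varepsilon_0$ do not depend on $P$.

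Take $\varepsilon_1=2\varepsilon_0\le1$. In a late phase with $\varepsilon(P)\le\varepsilon_0$, \eqref{eq:fejer} gives $\beta_k\le\beta_{k-P}+\varepsilon_1$ and
$$
    \eta_k^2\le\alpha_{k-P}^2-\alpha_k^2+(2K+1)\varepsilon_1.
$$
Let $J=J'+N$, and let $k$ come after the first $JP$ steps. Then all the steps $k-i-lP$, with $0\le i\le N$ and $0\le l<J'$, belong to the phase. For each $i$, the sum of the last inequality over $l$ telescopes. Averaging over $l$, we find an $l<J'$ such that
$$
    \sum_{i=0}^N\eta^2_{k-lP-i}\le\chi^2:=(N+1)\Big(\frac{K^2}{J'}+(2K+1)\varepsilon_1\Big).
$$
If $\chi\le\bar\eta$, step $k-lP$ is free by Lemma~\ref{lem:lock}. Lemma~\ref{lem:progress} then gives $\beta_{k-lP}\le\kappa\chi$, and so $\beta_k\le\kappa\chi+J'\varepsilon_1$. We choose $J'$ large, and then $\varepsilon_1$ small, so that
$$
    \kappa\chi+J'\varepsilon_1\le\min\{\bar\eta,(1-\rho)\zeta/4\}.
$$
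This proves the claim for $\beta_k$.

For large $j$, the last $2j+N$ steps of the phase come after the first $JP\le Jj$ steps. Since $\eta_k\le\beta_k$, the last $2j$ steps are then free. At those steps $t_k=\eta_k/(1-\rho)\le\zeta/4$, so $U\le\zeta$.

\smallskip
\textit{Step 3: all delays in use become good.}
Suppose that $(\bar P,S)$ is replaced only finitely often, and let $S>0$ be the final score. Apply Step 2 with $\zeta=S/8$, and choose $Q\ge1$ with $\varepsilon(Q)\le\min\{\varepsilon_0,S/8\}$. In a late round with $Q_j=Q$, \eqref{eq:test} gives $D(Q)\le U+S$, so phase 2 uses $Q$. At the end of that phase,
$$
    S'\le\varepsilon(Q)+2U+o(1)\le3S/8+o(1).
$$
This causes a replacement, a contradiction.

Hence there are infinitely many replacements, and $S\to0$. At each of them~\eqref{eq:test} gives $\varepsilon(\bar P)\le S+o(1)$ for the new pair, so $\varepsilon(\bar P)\to0$. By Step 2, the value of $U$ at the end of phase 1 tends to zero. A delay $Q_j$ that passes the test therefore satisfies
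$$
    \varepsilon(Q_j)\le2U+S+o(1)\to0.
$$
So $\varepsilon(P)\to0$ along the delays that are actually used.

\smallskip
\textit{Step 4: conclusion.}
Fix $\zeta>0$. By Steps 2 and 3, in every late phase $\beta_k\le\zeta$ after the first $JP$ steps, and in particular during the last $2j$ steps. From one of the first $JP$ steps, at most $J$ backward shifts by $P$ lead to one of the last $P$ steps of the previous phase. For such a step, \eqref{eq:fejer} gives
$$
    \beta_k\le\zeta+J(\varepsilon(P)+o(1)).
$$
Thus $\limsup_k\beta_k\le\zeta$. It follows that $\eta_k\le\beta_k\to0$, and Proposition~\ref{pr:safe}(iii) applies. $\hfill\square$

\section{Lower Bounds and Comparison}\label{sec:lower}

We now compare the proposed algorithm with what any deterministic algorithm can achieve. We call an algorithm \textit{linear} if $x_k=\sum_{j<k}H_{k-j}g_j$ for fixed matrices $H_i$. This includes the designs of \citet{bastianello} and \citet{vanscoy}, started from rest. Let
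$$
    C_T=(1-\rho^T)\frac{\kappa+1}{2}.
$$

\begin{proposition}\label{pr:lower}
Consider a deterministic $C$-safe algorithm on $\R^n$.
\begin{enumerate}
    \item[(i)] We have $C\ge C_n$.
    \item[(ii)] If $e_k\to0$ for all costs $\frac{\lmin}2\norm{x-x_k^*}^2$ with $x_k^*$ affine in $k$, then $C\ge2$.
    \item[(iii)] If the algorithm is linear, and $e_k\to0$ for all costs $\frac{\lmin}2\norm{x-x_k^*}^2$ with $x_k^*$ of period $P$, then $C\ge2C_T$ for every integer $1\le T\le\min\{n,P/2\}$.
\end{enumerate}
Moreover, the threshold for the safeguard is sharp:
\begin{enumerate}
    \item[(iv)] Let $\kappa<2+\sqrt5$, and let a deterministic algorithm on $\ell^2$ that receives forecasts be $\frac{\kappa+1}2$-safe for all forecasts. Then there are a problem with bounded drift and forecasts with $a_k=x_k^*$ for all large $k$, such that $\liminf_ke_k>0$.
\end{enumerate}
\end{proposition}

Part (i) is a resisting oracle argument in the style of \citet{guille}. We give it in full because (iii) and (iv) build on it.

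\paragraph*{Proof}
Suppose that the query $x$ is answered by $g=\gamma^2(x-y)/h$, and let $s\in\Ball(y,\rho\norm{y-x})$. By~\eqref{eq:identity}, $\norm{x-s-hg}\le\rho\norm{x-s}$. So there is a symmetric $\Gamma$ of norm at most $\rho$, a multiple of a reflection or of the identity, with $\Gamma(x-s)=x-s-hg$. The quadratic with Hessian $(I-\Gamma)/h$ and minimizer $s$ then satisfies Assumption~\ref{as:cost}, and its gradient at $x$ is $g$.

For a closed subspace $V$, let
$$
    \Sigma(c,r,V)=\{c+rv:v\in V,\ \norm v=1\}.
$$
We call this sphere \textit{possible} at time $k$ if each of its points is the minimizer $x_k^*$ of a quadratic problem that has $e_0=0$ and drift at most $1$, and agrees with the answers given so far. After the answer $g_0=0$, the sphere of radius $1$ around $x_0$ is possible at time $1$.

Let $\Sigma(c,r,V)$ be possible at time $k$. For a unit vector $u\in V$ and $\phi\in(0,\pi/2)$, consider its slice
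$$
    \Sigma'=\Sigma(c+r\cos\phi\,u,\ r\sin\phi,\ V\cap u^\perp).
$$
Let $y=c+Yu$. If
\begin{equation}\label{eq:slice}
    r^2-2rY\cos\phi+Y^2\le\rho^2\norm{y-x_k}^2,
\end{equation}
then the answer $g_k=\gamma^2(x_k-y)/h$ is compatible with every point of $\Sigma'$. Moving these points radially, we see that $\Sigma'$, with its radius increased by any amount in $[0,1]$, is possible at time $k+1$.

\smallskip
\textit{(i)} Choose $u$ with $\ip{u}{x_k-c}\le0$, and take $\sin\phi=\rho$ and $Y=r/\gamma$. The left side of~\eqref{eq:slice} equals $\rho^2Y^2$, and $\norm{y-x_k}\ge Y$. So the radius can be updated from $r$ to $\rho r+1$, at the cost of one dimension. At any time $T\le n$ we obtain a possible sphere of radius $C_T$. One of its points is at distance at least $C_T$ from $x_T$.

\smallskip
\textit{(ii)} Let $x_j^*=x_0+j\xi$ with $\norm\xi=1$. Replacing the minimizer at time $k$ by $x_0+(k-2)\xi$ changes neither $x_k$ nor $\delta_k$. The resulting error tends to $2$ as $k\to\infty$.

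\smallskip
\textit{(iii)} Let $A_j$, $s_j$ and $\bar x_j$, for $0\le j\le T$, be the Hessians, minimizers and decisions of the problem constructed in (i). Thus $s_0=\bar x_0=0$ and $\norm{\bar x_T-s_T}\ge C_T$. By retracing the path and then resting, extend $s_j$ to a sequence of period $P$ with drift at most $1$. On the costs $\frac{\lmin}2\norm{x-s_k}^2$, the errors and gradients tend to zero.

Now modify this periodic problem at the times $lP+j$, $0\le j\le T$, giving it the Hessians $A_j$ and the minimizers $-s_j$. The drift up to time $lP+T$ is still at most $1$. As $l\to\infty$, the change $\Delta_j$ in the decision at time $lP+j$ satisfies
$$
    \Delta_j=\sum_{i<j}H_{j-i}A_i(\Delta_i+2s_i)+o(1).
$$
Since $\bar x_j=\sum_{i<j}H_{j-i}A_i(\bar x_i-s_i)$, induction gives $\Delta_j\to-2\bar x_j$. The error at time $lP+T$ therefore tends to $2\norm{s_T-\bar x_T}\ge2C_T$.

\smallskip
\textit{(iv)} For a small $\sigma>0$, let
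$$
    r=\frac1{1-\rho}-\sigma,\quad G=r-\rho^2\sigma,\quad\sin\phi=\frac{\rho(r-\sigma)}{G},
$$
and $Y=G\cos\phi/\gamma^2$. Direct computation gives $G^2\cos^2\phi=\gamma^2(r^2-\rho^2\sigma^2)$, and then
\begin{gather}
    Y\cos\phi=(r^2-\rho^2\sigma^2)/G\ge\sigma,\label{eq:trap1}\\
    r^2-2rY\cos\phi+Y^2=\rho^2(\sigma^2-2\sigma Y\cos\phi+Y^2),\label{eq:trap2}\\
    r-r\sin\phi=1-\sigma(1-\rho)\big(1-\rho(1+\rho)r/G\big).\label{eq:trap3}
\end{gather}
The condition $\kappa<2+\sqrt5$ means that $\rho(1+\rho)<1$. So we can fix $\sigma$ small enough that $r>\max\{1,\sigma\}$ and~\eqref{eq:trap3} is at most $1$.

Run the construction in (i), with zero forecasts and a shorter last move, until a sphere $\Sigma(c,r,V)$ of radius exactly $r$ is possible. Select a point $c+rv$ of it as both the true minimizer and the forecast.

Safety requires $x_k$ to be within $r+\sigma$ of every point of the sphere. Hence the projection $d$ of $x_k-c$ on $V$ has $\norm d\le\sigma$, and $e_k\ge r-\sigma$. Choose a unit vector $v'\in V$ orthogonal to $v$ and $d$, and set $u=\cos\phi\,v+\sin\phi\,v'$. By~\eqref{eq:trap1},
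$$
    \norm{y-x_k}^2\ge(Y\cos\phi-\sigma)^2+Y^2\sin^2\phi,
$$
so~\eqref{eq:trap2} implies~\eqref{eq:slice}.

The slice contains the true minimizer. By~\eqref{eq:trap3}, its radius can be restored to $r$. We move the true minimizer radially with it, announce the new position as the next forecast, and repeat. The subspace $V$ remains infinite-dimensional, so this continues forever. $\hfill\square$

\smallskip

Let $C^*(\kappa)$ be the infimum of the constants $C$ for which, in every finite dimension, some deterministic $C$-safe algorithm achieves $e_k\to0$ under Assumption~\ref{as:ap}. Propositions~\ref{pr:ap} and~\ref{pr:lower} give
$$
    C^*(\kappa)=\frac{\kappa+1}{2}\qquad\text{for }\kappa\ge2+\sqrt5,
$$
which is also the optimal constant when exact tracking is not required. For smaller $\kappa$ they give
$$
    \max\Big\{2,\frac{\kappa+1}2\Big\}\le C^*(\kappa)\le2+\frac{(\kappa-1)^2}{4\kappa}.
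$$
The ratio of these two bounds is largest at $\kappa=3$, where it is $7/6$. For $\kappa<3$, exact tracking necessarily has a worst-case cost.

The test problems of \citet{simbo} have $\kappa=5$, and all satisfy Assumption~\ref{as:poly} for the list of quadratic costs driven by linear exosystems. On each of them, Proposition~\ref{pr:poly} gives $e_k\le(2/3)^ke_0+3\delta_k$ throughout identification and changes of model, followed by exact tracking. This includes the problem with a time-varying Hessian, on which SIMBO is reported to reach only a neighborhood of the solution.

\section{Conclusions and Future Work}

We have shown that, except for small condition numbers, an online optimizer can identify an internal model and track exactly while keeping the optimal worst-case bound of gradient descent at every step. Linear algorithms with a long periodic model cannot keep this bound, even when the model is given.

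Several questions remain. We have not determined $C^*(\kappa)$ for $\kappa<2+\sqrt5$, since the trajectory in Proposition~\ref{pr:lower}(iv) need not be almost periodic. We also do not know whether the infimum is attained under Assumption~\ref{as:ap}. Finally, our results assume exact gradients and give no bound on the time needed for identification. Such bounds, and a version of the safeguard for noisy gradients, are natural next steps.

\end{document}
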